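\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\lest}{\leq_{\mathrm{st}}}

\begin{document}

\title{Designing Monotone Queuing Networks from Samples: Square-Root and Cube-Root Laws\\ for Bounded Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Provisioning a queuing system means finding the cheapest design that meets a delay or backlog target, often when the traffic distributions are known only through samples. Compositional stochastic programming does this when the target is an explicit function of a few expectations. Multi-server stations and networks with feedback offer no such formulas, and their steady states become very sensitive to estimation errors as the load approaches one.

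This work gives sample sizes that do not depend on the stability margin. They hold for all monotone networks, including generalized Jackson networks with multi-server stations, lines with blocking, and fork-join systems. Service times are assumed to be independent, bounded above and below, and monotone in an observable scalar. No convexity is needed. The returned design meets its target with high probability, and costs no more than a benchmark design whose servers are made faster by a factor $1+\epsilon$. Fix the number of servers and the range of the time scales, and ignore logarithms. With Poisson arrivals of known rate, $\epsilon^{-2}$ samples suffice for a mean delay target. With renewal arrivals having bounded gaps of unknown law, $\epsilon^{-2}+\delta/(\epsilon\eta^2)$ samples suffice for an overflow probability target $\delta$, when the benchmark meets $\delta-\eta$. Both bounds are tight for small tolerances, already for one server. For $\epsilon=\eta$, the best accuracy attainable for overflow targets from $T$ samples is thus $T^{-1/3}$ under renewal arrivals, and we show that it is $T^{-1/2}$ under Poisson arrivals. The results concern sample size and not running time.
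\end{abstract}

\section{Introduction}
Link capacities, server counts, and routing fractions are usually fixed after a short measurement campaign and then left in place for a long time. The designer must decide from finitely many observations whether a candidate system will honor its service-level agreement. Economical systems run close to saturation, where a small error in the mean service time changes the steady-state delay by a large factor or makes it infinite. It is therefore not clear that any fixed amount of data is enough at all loads.

Thomdapu and Rajawat \cite{TR} posed this design problem for arbitrary and unknown distributions. They observed that the Pollaczek-Khinchin formula makes the M/G/1 delay a non-linear function of expectations, and developed a stochastic gradient method for convex problems of that form. Their work leaves three difficulties. A formula is needed, so that the G/G/1 delay tail had to be replaced by an effective capacity approximation. Convexity is needed, although it fails in some of their examples and is only checked numerically in another. Finally, the constants diverge as the system approaches its stability boundary.

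This work removes all three difficulties, as far as the number of samples is concerned, for \emph{monotone} networks. These are the networks in which the occurrence of an event never prevents a service from starting. We assume that there are at most $S$ servers, and that the service times are independent, lie in a known interval $[1,B]$, and are monotone functions of an observable scalar such as a packet length or a channel gain. Arrivals are either Poisson with a known rate in $[1/B,1]$, or renewal with gaps in $[1,B]$. The algorithm is simple: it optimizes the exact performance of the network under a slightly pessimistic version of the empirical distribution. Feasibility is then immediate. The main task is to show that a small increase in server speed pays for the pessimism, however slowly the network mixes.

The answer depends on the arrivals. For fixed $S$ and $B$ and Poisson arrivals, a speed-up by $1+\tO(T^{-1/2})$ completely offsets the error in the mean delay, where $T$ is the sample size and $\tO$ hides logarithms. The same rate holds for overflow probabilities, with an equal tolerance in the probability. For renewal arrivals that rate becomes $T^{-1/3}$, and no algorithm improves on it, even for a D/G/1 queue. We also give a non-monotone queue that cannot be designed from any finite number of samples.

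Sec.~\ref{sec-prob} defines monotone networks and gives examples. Sec.~\ref{sec-alg} contains the algorithm and its guarantees, Sec.~\ref{sec-low} contains the lower bounds, and Sec.~\ref{sec-conc} concludes. The lemmas are proved in the appendices.

\subsection{Related Work}
The $\cO(T^{-1/12})$ rate of \cite{TR} for compositional constraints was improved to $\cO(T^{-1/4})$ in \cite{THR}, and to $\cO(T^{-1/2})$ in \cite{YZF} when each layer is convex. These methods have cheap iterations, which ours does not, but they require the performance measure in compositional form.

Chen, Liu, and Hong \cite{CLH1,CLH2} learn prices and capacities while a queue operates. Their main regret bounds treat one server and assume that all admissible designs are stable with a uniform margin. Nozohour Yazdi and Zhao \cite{NZ} compare designs by time averages along one trajectory, under drift and regeneration hypotheses that they verify for an M/M/1 model. On the estimation side, Pitts \cite{Pitts} gives the asymptotics of plug-in estimators for a fixed GI/G/1 queue, and Glynn and Torres \cite{GT} quantify the cost of observing tail probabilities directly. Finite-sample upper bounds on single-server waiting time quantiles appear in \cite{BGK}. Lam \cite{Lam} expands performance measures in the divergence between input laws, over finite and certain random horizons. We know of no earlier near-optimality guarantee for multi-server or feedback networks whose sample size is free of the stability margin, and of no earlier appearance of the cube-root law.

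Several ingredients are classical. Monotonicity of event epochs in the service times is due to \cite{SY,GY,BF}, and Lemma~\ref{warp} is a time-changed form of it. The steady state is built as in Loynes \cite{Loynes}. Optimizing against a confidence region is standard in data-driven robust optimization \cite{BGK}, and so is the use of a tightened benchmark for chance constraints \cite{LA}. Measuring loss by extra speed follows \cite{KP}. The proof for Poisson arrivals compares two partial derivatives of one expectation, an idea used by Aizenman and Grimmett \cite{AG} in percolation. The contributions here are the comparison inequalities of Lemmas~\ref{renewal} and~\ref{poisson}, and the lower bounds.

\section{Problem Formulation and Examples}\label{sec-prob}
\subsection{Problem Formulation}
Consider a network of $K$ stations. The $i$-th service performed at station $k$ is called an \emph{activity} and is denoted by $e=(k,i)$. An \emph{event} is either the $i$-th external arrival, for some $i$, or the completion of an activity. Routing decisions and any other randomness of known law are called \emph{marks}. Marks, arrival epochs, and service times are mutually independent. The network is \emph{monotone} if the following hold for every value of the marks.
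\begin{itemize}
\item Each activity $e$ has a family $\cU_e$ of finite non-empty sets of events. It starts at the first instant at which all events of some $U\in\cU_e$ have occurred, and then runs without interruption for its service time.
\item The number of departures so far is a function of the set of completed activities. It grows by zero or one when an activity is added to that set, and it never exceeds the number of arrivals.
\end{itemize}

A design $x$ belongs to an arbitrary set $\cX$ and has a known cost $C(x)$. It determines the families $\cU_e$, the departure rule, the law of the marks, and the arrival process. It also determines the service time $g_k(x,\zeta_e)$ of each activity $e$ of station $k$. The variables $\zeta_e\in[0,1]$ are independent, and those of station $k$ have an unknown law $P_k$. We write $P$ for the collection of all unknown laws.

Feed $j$ packets to the empty network, let the last one arrive at time $0$, and admit no others. Let $N_j(d)$ be the number of packets still present at time $d\geq0$, and define
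\begin{align}
V_{b,d}(x,P)=\sup_{j}\PP\left(N_j(d)>b\right),\qquad M(x,P)=\sup_j\EE\left[N_j(0)-1\right].
\end{align}
Under assumption A3 below, both suprema are increasing limits, and hence steady-state quantities. Thus $V_{b,0}$ is the probability that an arrival brings the backlog above $b$, and $M$ is the mean backlog found by an arrival. For a stable network with Poisson arrivals of rate $\lambda$, Little's law gives the mean end-to-end delay as $M/\lambda$. We study the two problems
\begin{align}
&\min_{x\in\cX} C(x)\quad\text{s.t. } M(x,P)\leq\lambda(x)D^{\max},\tag{$\mathcal P_M$}\label{PM}\\
&\min_{x\in\cX} C(x)\quad\text{s.t. } V_{b,d}(x,P)\leq\delta.\tag{$\mathcal P_V$}\label{PV}
\end{align}

A design $x'\in\cX$ is an \emph{$\epsilon$-speed-up} of $x\in\cX$ if $g_k(x',\cdot)=g_k(x,\cdot)/(1+\epsilon)$ at every station and nothing else is changed. It is a \emph{benchmark} for \eqref{PM} if $x$ is feasible, and a benchmark for \eqref{PV} if $V_{b,d}(x,P)\leq\delta-\eta$. A rule maps the samples to a design or abstains. It is \emph{accurate} if, for every $P$, the following both hold with probability at least $3/4$:
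\begin{itemize}
\item it does not return an infeasible design;
\item if benchmarks exist, it returns a design that costs no more than any of them.
\end{itemize}
When speed-ups are available at an extra cost of $\cO(\epsilon)$, an accurate rule has zero constraint violation and an optimality gap of $\cO(\epsilon)$. For \eqref{PV}, the gap is measured from the optimum at level $\delta-\eta$.

\subsection{Design of Queuing Networks}
\subsubsection{Example 1: Multi-server networks with feedback}
Station $k$ has $c_k$ identical first-in-first-out (FIFO) servers. Each arrival and each activity carries an independent mark naming the next station or the exit, and every packet eventually exits. Activity $(k,i)$ starts once at least $i$ events marked $k$ have occurred and at least $i-c_k$ activities of station $k$ are complete. This is the generalized Jackson network, and it is monotone. The design may select speeds, server counts, and routing probabilities. For a single G/G/$c$ station, $V_{c,d}$ is the probability that a packet waits longer than $d$.

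\subsubsection{Example 2: Finite buffers and windows}
In a line of single-server stations, blocking before service adds the condition that the next station has completed at least $i-w$ activities, where $w$ is its capacity. Window flow control places a similar condition on the last station. Packets stay in order, so $V_{0,d}$ is the probability that the end-to-end delay exceeds $d$.

\subsubsection{Example 3: Coded fork-join systems}
Each packet sends one task to each of $n$ FIFO servers and departs when $k$ of its tasks are complete. The other tasks are not cancelled. Again $V_{0,d}$ is the probability that the delay exceeds $d$.

\subsubsection{Example 4: Wired and wireless links}
In the first two examples of \cite{TR}, the service time is a packet length divided by a capacity, or the reciprocal of a rate $\log(1+p\,h)$ with power $p$ and channel gain $h$. Both have the form $g_k(x,\zeta)$ with $g_k$ increasing in $\zeta$, provided that the length or gain is bounded above and away from zero. Such links may serve as stations in the preceding examples, with independent draws at each service.

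Priority scheduling, join-the-shortest-queue routing, and timeouts are in general not monotone. When packets can overtake each other, our results cover backlog tails and (for Poisson arrivals) mean delay, but not the tail of an individual packet's sojourn time.

\section{Pessimistic Design of Monotone Networks}\label{sec-alg}
\subsection{Assumptions}
Every $x\in\cX$ defines a monotone network with the following properties.
\begin{itemize}
\item[\textbf{A1.}] At most $S$ activities are in progress at once, for any arrival epochs and positive service times.
\item[\textbf{A2.}] The functions $g_k(x,\cdot):[0,1]\to[1,B]$, $1\leq k\leq K$, are known and non-decreasing.
\item[\textbf{A3.}] For any fixed arrival epochs in $(-\infty,0]$ and any laws $P_k$, inserting a packet before the first one does not decrease the backlog at any time $d\geq0$ in the usual stochastic order $\lest$.
\item[\textbf{A4.}] The arrivals are either \emph{Poisson}, with known rate $\lambda(x)\in[1/B,1]$, or \emph{renewal}. In the latter case the gaps are $g_0(x,\zeta)$ for independent $\zeta$ of unknown law $P_0$, where $g_0(x,\cdot):[0,1]\to[1,B]$ is known and non-increasing.
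\item[\textbf{A5.}] The designer observes $T$ independent samples from each unknown law.
\end{itemize}
In the examples, $S$ is the total number of servers. Assumption A3 holds in all of them, for the following reason. Moving the inserted arrival earlier can only reduce the backlog, by Lemma~\ref{warp} below. As it moves to $-\infty$, all work of that packet ends before the next arrival with probability tending to one. The unused service times and marks then form a fresh copy of the network.

No design is assumed to be stable, and nothing is assumed about the convexity, smoothness, or dimension of the problem.

\subsection{Proposed Algorithm}
Let $\bar F_k(z)=P_k((z,1])$, and let $\widehat F_k(z)$ be the fraction of the samples from $P_k$ that exceed $z$. Write $\vartheta(p)=\arcsin\sqrt p$. Given a failure probability $\beta\in(0,1)$, set
\begin{align}
L=\log\frac{4(K+1)T}{\beta},\qquad r=2\sqrt{L/T}.
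\end{align}
The pessimistic law $P_k^+$ on $[0,1]$ is defined by
\begin{align}\label{plus}
P_k^+((z,1])=\sin^2\left(\min\left\{\vartheta(\widehat F_k(z))+r,\ \pi/2\right\}\right),\qquad 0\leq z<1.
\end{align}
It shifts weight towards the larger samples and places a small atom at the worst value $\zeta=1$. Algorithm~\ref{alg} solves the design problem for these laws. We take its minimum to be attained; otherwise the tolerance of an approximate minimizer adds to the cost. The network in Step 3 is fully specified and can be simulated, but we make no claim about the time needed to optimize it.

\begin{algorithm}
\caption{Pessimistic design}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$ samples from each unknown law, and $\beta\in(0,1)$.
\STATE Form the laws $P^+$ from \eqref{plus}.
\STATE Minimize $C(x)$ subject to the constraint of \eqref{PM} or \eqref{PV}, with $P^+$ in place of $P$.
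\STATE \textbf{Output:} a minimizer $\hat x$, or abstain if no design satisfies the constraint.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
The analysis has three steps: (a) a pathwise rule for comparing two runs of a network; (b) placing $P^+$ between $P$ and a deterministic law $Q$ close to $P$; and (c) showing that extra speed compensates for the change from $P$ to $Q$. The first two lemmas are proved in Appendix~\ref{app-a}. An event that never occurs is given the epoch $+\infty$.

\begin{lemma}\label{warp}
Consider two runs of a monotone network with the same marks. Run 1 has arrival epochs $a_i$, and activity $e$ occupies $[\tau_e^-,\tau_e^+)$ in it. Run 2 has arrival epochs $\tilde a_i$ and service times $\tilde\sigma_e\geq1$. Let $\psi:\mathbb R\to\mathbb R$ be non-decreasing, with $\psi(+\infty)=+\infty$, and suppose that
\begin{align}
\psi(a_i)\leq\tilde a_i\ \text{ for all } i,\qquad \psi(\tau_e^+)-\psi(\tau_e^-)\leq\tilde\sigma_e\ \text{ for all $e$ that start in run 1}.
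\end{align}
If $\psi(\tau)>d_2$ for all $\tau>d_1$, then run 1 has at least as many departures by time $d_1$ as run 2 has by time $d_2$.
\end{lemma}

With $\psi$ the identity, the lemma says that longer services and later arrivals leave a larger backlog. Hence $V_{b,d}(x,P)$ and $M(x,P)$ are non-decreasing in each $P_k$ for the order $\lest$.

Let $\nu$ be the law with density $\sin2\theta$ on $[0,\pi/2]$. For $\Theta\sim\nu$, let $\nu'$ be the law of $\max\{\Theta-2r,0\}$. Define $z_k(\theta)=\min\{z\in[0,1]:\bar F_k(z)\leq\sin^2\theta\}$ for $\theta>0$, and $z_k(0)=1$. Since $\sin^2\Theta$ is uniform, $z_k$ maps $\nu$ to $P_k$. Let $Q_k$ be the image of $\nu'$ under $z_k$, and set
\begin{align}
q=\sup_E|\nu'(E)-\nu(E)|,\qquad \Delta=\int\frac{(d\nu'-d\nu)^2}{d\nu'+d\nu}.
\end{align}

\begin{lemma}\label{band}
With probability at least $1-\beta$, we have $P_k\lest P_k^+\lest Q_k$ for all $k$. If $T\geq16L$, then $q\leq4\sqrt{L/T}$ and $\Delta\leq32L^2/T$.
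\end{lemma}

In the next two lemmas, A1--A4 hold, $0<\epsilon\leq1$, and $x'$ is an $\epsilon$-speed-up of $x$. Their proofs are in Appendices~\ref{app-b} and~\ref{app-c}.

\begin{lemma}\label{renewal}
Let the arrivals be renewal and let $q\leq\epsilon/(16SB)$. For every integer $H\geq0$ and every $\ell\geq0$,
\begin{align}\label{renewaleq}
\sqrt{V_{b,d+2\ell}(x',Q)}\leq\sqrt{V_{b,d}(x,P)}+2\sqrt\gamma+2\sqrt{SH\Delta},
\quad\text{where }\gamma=\frac{16B}{\epsilon}e^{-(\epsilon H+4\ell)/(8B)}.
\end{align}
\end{lemma}

\begin{lemma}\label{poisson}
Let the arrivals be Poisson and let $q\leq\epsilon/(960SB)$. For $\gamma\in(0,1]$, put $\Lambda=B+1$ and $w=\lceil4\Lambda^2\log(\Lambda^2/\gamma)\rceil$. Then
\begin{align}
\sqrt{V_{b,d}(x',Q)}&\leq\sqrt{V_{b,d}(x,P)+\gamma}+\sqrt{2S(w+d+1)\Delta},\label{poisV}\\
M(x',Q)&\leq M(x,P)+\gamma+3\left(S(w+1)\right)^{3/2}\sqrt\Delta-\frac{\epsilon}{8B}.\label{poisM}
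\end{align}
\end{lemma}

The two lemmas rest on different mechanisms. A faster network makes up for one unusually long service in about $B/\epsilon$ time units. Older disturbances are therefore erased, and only the joint law of the last $H\approx B/\epsilon$ time units has to be learned. This leaves an error of order $1/\sqrt{\epsilon T}$. Under Poisson arrivals, a disturbance can instead be hidden in the fluctuations of the arrival counts, which shortens the relevant window to a logarithmic length. We now state the main result.

\begin{theorem}\label{main}
Assume A1--A5. There is an absolute constant $c$ such that, with probability at least $1-\beta$, the following hold simultaneously for all $b,d\geq0$, $0<\epsilon\leq1$, $0<\eta\leq\delta\leq1$, all $x\in\cX$, and all $\epsilon$-speed-ups $x'\in\cX$ of $x$.
\begin{itemize}
\item[(i)] $V_{b,d}(x,P)\leq V_{b,d}(x,P^+)$ and $M(x,P)\leq M(x,P^+)$.
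\item[(ii)] For Poisson arrivals, if $T\geq cL^5S^3B^8/\epsilon^2$, then $M(x',P^+)\leq M(x,P)$.
\item[(iii)] For Poisson arrivals, $V_{b,d}(x,P)\leq\delta-\eta$ implies $V_{b,d}(x',P^+)\leq\delta$, provided that
\[T\geq cL^3\left(\frac{S^2B^2}{\epsilon^2}+\frac{S(B^2+d)\,\delta}{\eta^2}\right).\]
\item[(iv)] For renewal arrivals, the same implication holds provided that
\[T\geq cL^3\left(\frac{S^2B^2}{\epsilon^2}+\frac{SB\,\delta}{\epsilon\,\eta^2}\right).\]
\item[(v)] For renewal arrivals, if $T\geq cLS^2B^2/\epsilon^2$, then $V_{b,d}(x,P)\leq\delta-\eta$ implies $V_{b,d+4BA}(x',P^+)\leq\delta$, where $A=\log(1024B/(\epsilon\eta^2))$.
\end{itemize}
In particular, for $\beta\leq1/4$, Algorithm~\ref{alg} is accurate for \eqref{PM} under the conditions of (ii), and for \eqref{PV} under those of (iii) or (iv).
\end{theorem}

\begin{IEEEproof}
Work on the event of Lemma~\ref{band}, which involves no design and no target. Monotonicity in the laws gives (i), and shows that it suffices to prove (ii)--(v) with $Q$ in place of $P^+$.

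For large $c$, each condition on $T$ gives $T\geq16L$, $q\leq\epsilon/(960SB)$, and $B/\epsilon\leq T$. In (iii) and (iv) it also gives $1/\eta\leq\delta/\eta^2\leq T$. Hence the logarithms that appear below in cases (ii)--(iv) are $\cO(L)$.

For (ii), apply \eqref{poisM} with $\gamma=\epsilon/(16B)$, so that $w=\cO(B^2L)$. The third term on the right is $\cO(S^{3/2}B^3L^{5/2}T^{-1/2})$, which is at most $\epsilon/(16B)$ for large $c$.

For the remaining parts, note that $\sqrt\delta-\sqrt{\delta-\eta}\geq\eta/(2\sqrt\delta)$, and that $\gamma\leq\eta^2/64$ implies $2\sqrt\gamma\leq\eta/(4\sqrt\delta)$. It is enough to arrange such a $\gamma$ and to make the term containing $\Delta$ at most $\eta/(4\sqrt\delta)$. For (iii), apply \eqref{poisV} with $\gamma=\eta^2/64$. The square of that term is $\cO(S(B^2+d)L^3/T)$, which is small enough. For (iv), apply \eqref{renewaleq} with $\ell=0$ and $H=\lceil8BA/\epsilon\rceil$. The square of that term is $\cO(SBL^3/(\epsilon T))$, which is again small enough. For (v), apply \eqref{renewaleq} with $H=0$ and $\ell=2BA$.

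Finally, by (i) every design admitted in Step 3 is feasible, and by (ii)--(iv) every benchmark is admitted.
\end{IEEEproof}

Table~\ref{tab} summarizes the bounds. Since one event serves all targets, several constraints can be imposed together. Delay may also enter the objective, as in \cite{TR}. If $f(x,m)$ is non-decreasing in $m$ and $\hat x$ minimizes $f(x,M(x,P^+))$, then (i) and (ii) give $f(\hat x,M(\hat x,P))\leq f(x',M(x,P))$. Part (v) applies to targets $\delta$ far below $1/T$: if the benchmark meets a deadline shorter by $4BA$, the sample size does not depend on $\delta$ or $\eta$.

\begin{table}[h]
\centering
\caption{Sufficient sample sizes for fixed $S$ and $B$, with logarithms omitted}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Arrivals & Target & Samples & Accuracy for $\epsilon=\eta$\\\hline
Poisson & mean delay & $\epsilon^{-2}$ & $T^{-1/2}$\\\hline
Poisson & $V_{b,0}\leq\delta$ & $\epsilon^{-2}+\delta\eta^{-2}$ & $T^{-1/2}$\\\hline
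Renewal & $V_{b,d}\leq\delta$ & $\epsilon^{-2}+\delta\epsilon^{-1}\eta^{-2}$ & $T^{-1/3}$\\\hline
Renewal & $V_{b,d}\leq\delta$, benchmark deadline $d-4BA\geq0$ & $\epsilon^{-2}$ & $T^{-1/2}$\\\hline
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec-low}
This section uses the two-point method \cite{Tsy}. Suppose that a benchmark of cost $C_0$ exists under a law $P^{(0)}$, while all designs of cost at most $C_0$ are infeasible under $P^{(1)}$. An accurate rule returns a design of cost at most $C_0$ with probability at least $3/4$ under the first law, and at most $1/4$ under the second. The two sample distributions are then at total variation distance at least $1/2$. Pinsker's inequality and the bound $\mathrm{KL}\leq\chi^2$ give
\begin{align}\label{lecam}
T\,\chi^2(P^{(1)}\|P^{(0)})\geq1/2.
\end{align}

\subsection{The Single-Server Queue}
Consider one FIFO server with mean interarrival time $3$. A packet has length $R=2+2\zeta$ and service time $R/x$. The speed $x$ ranges over the powers of $1+\epsilon$ in $[1,2]$, and $C(x)=x$. Assumptions A1--A4 hold with $K=S=1$ and $B=4$, for both deterministic and Poisson arrivals.

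\begin{theorem}\label{lower}
The following hold for this queue.
\begin{itemize}
\item[(a)] Let $\delta\leq1/6$, $0<\eta\leq\delta/2$, and $0<\epsilon\log(1/\eta)\leq1/64$. Let the arrivals be deterministic, with $b=1$ and $0\leq d\leq1/2$. Every accurate rule for \eqref{PV} needs
\[T\geq\frac{\delta}{1024\,\epsilon\,\eta^2\log(1/\eta)}.\]
\item[(b)] Let $0<\epsilon\leq1/24$ and $0<\eta<\delta<1$. For deterministic or Poisson arrivals, there is a $b$ such that every accurate rule for \eqref{PV} with $d=0$ needs $T\geq1/(288\epsilon^2)$. For Poisson arrivals, the same bound holds for \eqref{PM} with a suitable $D^{\max}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Put $\mu=32\epsilon\log(1/\eta)\leq1/2$. Let $R$ equal $2$ with probability $\mu$, equal $4$ with probability $\varrho\mu$, and equal $3$ otherwise. Take $\varrho=\delta-\eta$ under $P^{(0)}$ and $\varrho=\delta+\eta\leq1/4$ under $P^{(1)}$. By Lindley's formula,
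\[V_{1,d}(x,P)=\PP(W_x>d),\qquad W_x=\sup_{n\geq0}\sum_{i=1}^n\left(R_i/x-3\right).\]
Let $\tau$ be the first time that the walk $Z_n=\sum_{i\leq n}(R_i-3)$ reaches $1$. The gambler's ruin formula gives $\PP(W_1>d)=\PP(\tau<\infty)=\varrho$. So speed $1+\epsilon$ is a benchmark under $P^{(0)}$.

Now consider $P^{(1)}$ and $x\leq1+\epsilon$. Since $R/x\geq R-4\epsilon$, we have $W_x>1/2$ whenever $\tau<1/(8\epsilon)$. Put
\[\kappa=\EE\,\varrho^{-Z_1/2}=1-\mu(1-\sqrt\varrho)^2\leq e^{-\mu/4}.\]
The process $\varrho^{-Z_n/2}\kappa^{-n}$ is a positive martingale, so $\EE[\kappa^{-\tau};\tau<\infty]\leq\sqrt\varrho$. Hence
\[\PP\left(1/(8\epsilon)\leq\tau<\infty\right)\leq\sqrt\varrho\,e^{-\mu/(32\epsilon)}<\eta.\]
It follows that $\PP(W_x>d)>\varrho-\eta=\delta$, and every such $x$ is infeasible.

The two laws differ by $2\eta\mu$ at each of $R=3$ and $R=4$, and $P^{(0)}$ gives both values mass at least $\delta\mu/2$. Thus $\chi^2\leq16\eta^2\mu/\delta$, and \eqref{lecam} gives the claim.

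(b) Let $R\in\{2,4\}$, with $\PP(R=4)=1/2$ under $P^{(0)}$ and $1/2+6\epsilon$ under $P^{(1)}$. Speed $1+\epsilon$ is stable under $P^{(0)}$, with finite mean backlog. For large $b$ or $D^{\max}$, speed $(1+\epsilon)^2$ is therefore a benchmark. Under $P^{(1)}$ we have $\EE R=3+12\epsilon>3(1+\epsilon)^2$. Every $x\leq(1+\epsilon)^2$ is then overloaded, so $V_{b,0}=1$ and $M=\infty$. Since $\chi^2=144\epsilon^2$, the claim follows from \eqref{lecam}.
\end{IEEEproof}

For fixed $S$ and $B\geq4$, and in the stated parameter ranges, parts (ii) and (iv) of Theorem~\ref{main} are therefore optimal up to logarithms. So is part (iii) when $d=0$ and $\epsilon=\eta$. The hard instance in (a) lives on a lattice, where a small speed-up has almost no effect on the violation probability. Parts (iii) and (v) show that Poisson arrivals or a logarithmic allowance in the deadline remove this obstruction.

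\subsection{A Queue That Is Not Monotone}
Modify the queue so that any packet that has to wait is served twice, as would happen with an aggressive retransmission timer. Let the gaps equal $3$, the lengths lie in $[3,6]$, and the speeds lie in $[1,2]$.

\begin{proposition}
For this queue with $b=1$, $d=0$, $0<\epsilon<1$, and $0<\eta\leq\delta<1$, no rule is accurate for \eqref{PV}, whatever the value of $T$.
\end{proposition}
\begin{IEEEproof}
If $R=3$ always, no packet waits at speed $1$, so $1+\epsilon$ is a benchmark. Suppose instead that $R=6$ with probability $1/(4T)$ and $R=3$ otherwise. At any speed $x<2$, the first long packet makes its successor wait. From then on each packet occupies the server for at least $6/x>3$ time units, and all later packets wait. So every $x<2$ is infeasible. The two sample distributions are at total variation distance at most $1/4$, which is less than the required $1/2$.
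\end{IEEEproof}

\section{Conclusion}\label{sec-conc}
For monotone networks satisfying A1--A5, the amount of data needed for a feasible and nearly cheapest design does not grow as the load approaches one. For fixed $S$ and $B$, and up to logarithms, the optimal accuracy is $T^{-1/2}$ for mean delay and overflow targets under Poisson arrivals, and $T^{-1/3}$ for overflow targets under renewal arrivals. Neither a delay formula nor convexity is needed. We have not optimized the powers of $S$ and $B$. Unbounded or dependent service times, mean delay under renewal arrivals, and the running time of Algorithm~\ref{alg} are not treated here.

\appendices
\section{Proofs of Lemmas \ref{warp} and \ref{band}}\label{app-a}
\begin{IEEEproof}[Proof of Lemma \ref{warp}]
We show that each event of run 2 also occurs in run 1, and that $\psi$ of its epoch in run 1 is at most its epoch in run 2. By A1, run 2 has finitely many events before any given time, so we may use induction in time order. For arrivals the claim is a hypothesis.

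Let $e$ start at time $\tilde\tau$ in run 2, enabled by $U\in\cU_e$. The events of $U$ strictly precede the completion of $e$. By induction they all occur in run 1, at epochs whose $\psi$-values are at most $\tilde\tau$. In run 1, $e$ starts no later than the last of them, so $\psi(\tau_e^-)\leq\tilde\tau$. Hence $\psi(\tau_e^+)\leq\tilde\tau+\tilde\sigma_e$, which completes the induction.

An activity completed by $d_2$ in run 2 thus has $\psi(\tau_e^+)\leq d_2$, and so $\tau_e^+\leq d_1$. The number of departures is non-decreasing in the set of completed activities, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{band}]
Represent the samples from $P_k$ as $z_k(\Theta_i)$ with independent $\Theta_i\sim\nu$, and let $G(\theta)$ be the fraction of the $\Theta_i$ below $\theta$. For $\theta>0$, we have $z_k(\theta)>z$ if and only if $\theta<\vartheta(\bar F_k(z))$. Therefore, for $0\leq z<1$,
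\[\widehat F_k(z)=G(\vartheta(\bar F_k(z))),\qquad Q_k((z,1])=\sin^2\left(\min\{\vartheta(\bar F_k(z))+2r,\ \pi/2\}\right).\]
Both orderings follow if $|\vartheta(G(\theta))-\theta|\leq r$ for all $\theta\in[0,\pi/2]$.

By Jensen's inequality, the divergence between two Bernoulli laws satisfies
\begin{align*}
\mathrm{KL}(p'\|p)&\geq-2\log\left(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\right)\\
&=-2\log\cos(\vartheta(p')-\vartheta(p))\geq(\vartheta(p')-\vartheta(p))^2.
\end{align*}
For fixed $\theta$, Chernoff's bound then gives $\PP(|\vartheta(G(\theta))-\theta|>r/2)\leq2e^{-Tr^2/4}=2e^{-L}$. Apply this to the at most $\pi/r$ multiples of $r/2$ in $(0,\pi/2)$. The error vanishes at the two endpoints, and monotonicity of $G$ extends the bound to all $\theta$ with $r$ in place of $r/2$. The total failure probability is at most $(K+1)(2\pi/r)e^{-L}\leq\beta$.

Now let $T\geq16L$ and $\rho=2r\leq1$. The law $\nu'$ has an atom $\sin^2\rho$ at $0$ and density $\sin(2\theta+2\rho)$ on $(0,\pi/2-\rho)$. The law $\nu$ has mass $\sin^2\rho$ to the right of that interval. On the interval, the two densities have difference $2\cos(2\theta+\rho)\sin\rho$ and sum $2\sin(2\theta+\rho)\cos\rho$. The difference changes sign only at $\pi/4-\rho/2$, so
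\[q=\sin^2(\pi/4+\rho/2)-\sin^2(\pi/4-\rho/2)=\sin\rho\leq4\sqrt{L/T}.\]
Since $\cos\rho\geq1/2$, we also have
\[\Delta\leq2\rho^2+4\rho^2\int_0^{\pi/2-\rho}\frac{d\theta}{\sin(2\theta+\rho)}=2\rho^2+4\rho^2\log\cot\frac\rho2\leq4\rho^2\log\frac4\rho.\]
The last expression equals $32(L/T)\log(T/L)$, which is at most $32L^2/T$.
\end{IEEEproof}

\section{Proof of Lemma \ref{renewal}}\label{app-b}
Here and in Appendix~\ref{app-c}, we generate each $\zeta_e$ as $z_k(\Theta_e)$, and we drop the index $j$ from $N_j$. Two facts are used repeatedly.
\begin{itemize}
\item[(F1)] If all service times are at least $1$, a half-open interval of unit length contains at most $S$ starts and at most $S$ completions. Indeed, the activities concerned are all in progress at some common instant.
\item[(F2)] Fix the arrivals and the marks, and list the activities in order of their starts, breaking ties by a fixed rule. The identity and start time of the next activity are determined by the variables of those already listed. So the start time of $e$ does not depend on its own variable. Moreover, if the variables are i.i.d., they are also i.i.d.\ in the listed order. We pad the list with independent dummy variables when it ends.
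\end{itemize}
We also use the Hellinger distance $\mathsf h(\mu,\mu')=(\int(\sqrt{d\mu}-\sqrt{d\mu'})^2)^{1/2}$. Its square is subadditive over products, $\mathsf h^2(\nu,\nu')\leq\Delta$, and $|\sqrt{\mu(E)}-\sqrt{\mu'(E)}|\leq\mathsf h(\mu,\mu')$ for every event $E$.

Fix the number $j$ of packets. Put $v=\sqrt{1+\epsilon}$ and $\alpha=1-1/v$, so that $\epsilon/4\leq\alpha\leq0.3$. With speeds measured relative to $x$, define three probabilities:
\begin{itemize}
\item $p_0=\PP(N(d)>b)$ at speed $1$, with services and gaps drawn from $\nu$;
\item $p_1=\PP(N(d+\ell)>b)$ at speed $v$, with services drawn from $\nu'$ and gaps from $\nu$;
\item $p_2=\PP(N(d+2\ell)>b)$ at speed $v^2$, with services and gaps drawn from $\nu'$.
\end{itemize}
The following two lemmas give $\sqrt{p_2}\leq\sqrt{p_0}+2\sqrt\gamma+2\sqrt{SH\Delta}$. Taking the supremum over $j$ then proves \eqref{renewaleq}.

\begin{lemma}\label{services}
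We have $\sqrt{p_1}\leq\sqrt{p_0+\gamma}+\sqrt{SH\Delta}$.
\end{lemma}
\begin{IEEEproof}
Give each activity an independent pair $(\Theta_e,\Theta_e')$ with marginals $\nu,\nu'$ and $\PP(\Theta_e\neq\Theta_e')=q$. Put $t=d+\ell$. The \emph{reference} run has speed $1$ and uses $\Theta_e$ throughout. The \emph{hybrid} run has the same arrivals and marks, and speed $v$. It uses $\Theta_e'$ for activities that start before $t-H$, and $\Theta_e$ for the others. Let $p$ be the probability that $N(t)>b$ in the hybrid run.

The hybrid run and the run defining $p_1$ have the same law before time $t-H$. By (F1) and (F2), in both runs $N(t)$ is the same function of this history and of the next $SH$ listed variables. These are i.i.d.\ with law $\nu$ in one run and $\nu'$ in the other. Hence $\sqrt{p_1}\leq\sqrt p+\sqrt{SH\Delta}$. It remains to show that $p\leq p_0+\gamma$.

Call $e$ \emph{exceptional} if it starts before $t-H$ in the hybrid run and $\Theta_e\neq\Theta_e'$. For an integer $m>H$, let $X_m$ count the exceptional activities that start at or after $t-m$. By (F1) and (F2), $X_m$ is stochastically at most a binomial variable with parameters $Sm$ and $q$. Thus $\EE e^{X_m}\leq e^{2Smq}\leq e^{\epsilon m/(8B)}$. Since $e^{\alpha(B+1)/B}\leq2$ and $v\leq2$, Markov's inequality gives
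\begin{align}\label{chernoff}
\sum_{m>H}\PP\left(BX_m>\alpha(m-B-1)+\ell/v\right)\leq\sum_{m>H}2e^{-\epsilon m/(8B)-\ell/(2B)}\leq\gamma.
\end{align}

Suppose that none of the events in \eqref{chernoff} occurs. Let $E$ be the union of the intervals occupied by exceptional activities in the hybrid run, and write $|\cdot|$ for Lebesgue measure. For $\tau\leq t$, an activity that meets $[\tau,t]$ starts at or after $t-m$, where $m=\lceil t-\tau+B\rceil$. If $m\leq H$, no such activity is exceptional. Otherwise the exceptional ones cover a length at most $BX_m$, and $m-B-1\leq t-\tau$. In both cases,
\begin{align}\label{density}
|E\cap[\tau,t]|\leq\alpha(t-\tau)+\ell/v.
\end{align}
Define
\[\psi(\tau)=d-v\,|[\tau,t]\setminus E|\ \text{ for }\tau\leq t,\qquad\psi(\tau)=d+(\tau-t)/B\ \text{ for }\tau>t.\]
We check the hypotheses of Lemma~\ref{warp}, with the hybrid as run 1 and the reference as run 2.

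Since $v(1-\alpha)=1$, \eqref{density} gives $\psi(\tau)\leq\tau$ for all $\tau\leq t$, and in particular at the arrival epochs. The map $\psi$ is non-decreasing and $v$-Lipschitz, so its increase over a non-exceptional activity is at most the reference service time of that activity. Over an exceptional activity, $\psi$ increases only after time $t$, and so by at most $1$. Finally, $\psi(\tau)>d$ for $\tau>t$.

Therefore $N(t)$ in the hybrid run is at most $N(d)$ in the reference run, outside an event of probability at most $\gamma$. This gives $p\leq p_0+\gamma$.
\end{IEEEproof}

\begin{lemma}
We have $\sqrt{p_2}\leq\sqrt{p_1+\gamma}+\sqrt{H\Delta}$.
\end{lemma}
\begin{IEEEproof}
All runs now share their marks and their service variables, which have law $\nu'$. Number the gaps backwards from time $0$, and give each an independent pair $(\Theta_i,\Theta_i')$ coupled as above. The reference run has speed $v$ and gaps $\tilde G_i$ generated by $\Theta_i$. The hybrid run has speed $v^2$ and gaps $G_i$ generated by $\Theta_i$ for $i\leq H$ and by $\Theta_i'$ for $i>H$. Let $p$ be the probability that $N(d+2\ell)>b$ in the hybrid run. It differs from the run defining $p_2$ in the law of at most $H$ variables, so $\sqrt{p_2}\leq\sqrt p+\sqrt{H\Delta}$.

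Let $X_m$ count the unequal pairs with $H<i\leq m$. As in \eqref{chernoff}, with probability at least $1-\gamma$ we have $BX_m\leq\alpha m+\ell$ for all $m$. Gaps lie in $[1,B]$ and $\alpha\leq v-1$, so on this event
\[\sum_{i\leq m}\tilde G_i\leq\sum_{i\leq m}G_i+\alpha m+\ell\leq v\sum_{i\leq m}G_i+\ell\qquad(0\leq m<j).\]
Thus $\psi(\tau)=v\tau-\ell$ maps each hybrid arrival epoch to at most the corresponding reference epoch. It also maps hybrid service times to reference service times, and $\psi(\tau)>d+\ell$ for $\tau>d+2\ell$. Lemma~\ref{warp} gives $p\leq p_1+\gamma$.
\end{IEEEproof}

\section{Proof of Lemma \ref{poisson}}\label{app-c}
We keep the design $x$, move the service laws continuously from $P$ to $Q$, and lower the arrival rate at the same time. Three lemmas prepare the comparison of the two effects.

Let $Y$ be either the indicator of $N(d)>b$ or the variable $N(0)-1$. In the second case put $d=0$. Let the $\Theta_e$ be i.i.d.\ with law $\nu_s=(1-s)\nu+s\nu'$, where $0\leq s\leq1$. A packet that arrives at time $-u$ has \emph{age} $u$. For a finite multiset $\mathcal A$ of ages, let $y_s(\mathcal A)$ be the mean of $Y$ when the arrivals are those of $\mathcal A$ together with the packet at time $0$. Write $\mathcal A\preceq\mathcal A'$ if every interval $[0,u]$ contains at least as many points of $\mathcal A'$ as of $\mathcal A$.

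\begin{lemma}\label{order}
The function $y_s$ is non-decreasing for $\preceq$. Adding one point raises it by at most $1$. For $Y=N(0)-1$, adding a point of age less than $1$ raises it by exactly $1$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal A\preceq\mathcal A'$. Delete the oldest points of $\mathcal A'$ until the two multisets have equal size. By A3 this does not increase $y_s(\mathcal A')$. The $i$-th arrival of $\mathcal A$ is now no later than that of $\mathcal A'$, and Lemma~\ref{warp} with the identity map gives the first claim.

After a point is added, the $i$-th arrival is no later than before, for every $i$. By Lemma~\ref{warp} the departures do not decrease, so the backlog grows by at most $1$. A point of age less than $1$ affects only activities that start after time $-1$. None of these is complete by time $0$, which gives the last claim.
\end{IEEEproof}

Fix $t\geq1$, and let $\Pi$ be a Poisson process of ages on $[0,t]$ with rate $\lambda\leq1$. Define
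\[\Phi(s,\lambda)=\EE\,y_s(\Pi),\qquad D(u)=\EE\left[y_s(\Pi\cup\{u\})-y_s(\Pi)\right]\in[0,1].\]
By (F1) and (F2), the number of listed variables that affect $Y$ is bounded by a constant depending on $S$, $t$, and $d$. So $\Phi$ is a polynomial in $s$ with coefficients that are smooth in $\lambda$. For a Poisson variable $n$, the derivative of $\EE\,p(n)$ with respect to its mean is $\EE[p(n+1)-p(n)]$. Conditioning on the number of points of $\Pi$ therefore gives
\begin{align}\label{Gamma}
\Gamma:=\lambda\,\partial_\lambda\Phi=\lambda\int_0^tD(u)\,du.
\end{align}

For an integer $m>4\Lambda^2$, define two modifications of $\Pi$. In $\Pi_m^+$, each age $u$ is replaced by $u-|[0,u]\cap[m-\Lambda,m]|$. In $\Pi_m^-$, each age $u>m-1$ is replaced by $u+\Lambda$. Let $Y_m^\pm$ be the values of $Y$ for these arrivals, with the original service times and marks. Lemma~\ref{warp} gives $Y_m^-\leq Y_m^+$.

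\begin{lemma}\label{sandwich}
Suppose that $e$ starts in $[-m,-m+1)$. If its service time is replaced by any number in $[1,B]$, the new value of $Y$ lies between $Y_m^-$ and $Y_m^+$.
\end{lemma}
\begin{IEEEproof}
For a bounded interval $I$, let $\psi_I(\tau)=\tau+|I\cap[\tau,\infty)|$. This map is non-decreasing, $1$-Lipschitz, and constant on $I$, and $\psi_I(\tau)\geq\tau$.

In the altered run, $e$ lies within $I=[-m,-m+\Lambda]$, and $\psi_I$ maps the arrival epochs of $\Pi$ to those of $\Pi_m^+$. Lemma~\ref{warp}, with the altered run as run 1, gives the upper bound.

Before time $-m+1-\Lambda$, the run defining $Y_m^-$ is the original run shifted earlier by $\Lambda$. In it, $e$ therefore lies within $I'=[-m-\Lambda,-m]$. The map $\psi_{I'}$ sends each arrival epoch of $\Pi_m^-$ to at most the corresponding epoch of $\Pi$. Lemma~\ref{warp}, with the altered run as run 2, gives the lower bound.
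\end{IEEEproof}

\begin{lemma}\label{window}
For $4\Lambda^2<m<t+1$,
\[\EE\left[Y_m^+-Y_m^-\right]\leq2e^2\Lambda\left(\frac{4\lambda}{m}\int_{m/4}^{m/2}D(u)\,du+e^{-m/(4\Lambda^2)}\right).\]
\end{lemma}
\begin{IEEEproof}
The window $W=[m/4,m/2]$ lies in $[0,t]$ and below $m-\Lambda$. For $|z|\leq\Lambda$, put $\xi=4z/m\in(-1,1)$. Let $f(z)$ be the mean of $y_s$ when the rate on $W$ is changed to $\lambda(1+\xi)$. This adds $\lambda z$ to the expected number of points in $W$.

Both $\Pi_m^\pm$ are Poisson processes. Their expected counts in $[0,u]$ equal that of $\Pi$ for $u\leq m/2$, and differ from it by at most $\lambda\Lambda$ for all $u$. Two Poisson processes whose expected counts are ordered for every $u$ can be coupled in the order $\preceq$, by writing both as time changes of one unit-rate process. Lemma~\ref{order} thus gives $\EE Y_m^+\leq f(\Lambda)$ and $\EE Y_m^-\geq f(-\Lambda)$.

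Let $p(n)$ be the conditional mean of $y_s$ given $n$ points in $W$. It does not depend on $z$, and $0\leq p(n+1)-p(n)\leq1$. Write $\EE_z$ for expectation when $n$ is Poisson with mean $\lambda(1+\xi)m/4$. Then
\[f'(z)=\lambda\,\EE_z[p(n+1)-p(n)],\qquad f'(0)=\frac{4\lambda}{m}\int_WD(u)\,du.\]
Let $\mathcal R(n)$ be the likelihood ratio of the law at $z$ to the law at $0$. Put $a=m/(4\Lambda^2)>1$, so that $a|\xi|\leq1$. Then $(1+\xi)^a\leq e^{a\xi}\leq1+a\xi+a^2\xi^2$, and hence
\[\EE_z\mathcal R^{a-1}=\exp\left(\frac{\lambda m}{4}\left((1+\xi)^a-1-a\xi\right)\right)\leq e^{ma^2\xi^2/4}\leq e^a.\]
Markov's inequality gives $\PP_z(\mathcal R>e^2)\leq e^{2-a}$. Splitting $\EE_z$ according to this event, we obtain $f'(z)\leq e^2f'(0)+e^{2-a}$. Integration over $[-\Lambda,\Lambda]$ completes the proof.
\end{IEEEproof}

We can now bound $\partial_s\Phi$. For $0<s<1$, the function $h_s=d(\nu'-\nu)/d\nu_s$ is bounded and has mean zero under $\nu_s$. Its second moment $\chi_s^2$ is at most $\Delta/\min\{s,1-s\}$, so
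\begin{align}\label{chi}
\int_0^1\chi_s\,ds\leq2\sqrt{2\Delta}.
\end{align}
Differentiating the product law of the listed variables gives
\begin{align}\label{russo}
\partial_s\Phi=\sum_e\EE\left[Y\,h_s(\Theta_e)\,;\ e\text{ starts by time }d\right].
\end{align}
Dummy variables and later activities contribute nothing, because they do not affect $Y$. We split \eqref{russo} according to whether $e$ starts before time $-w$.

\emph{Early activities.} Let $m>w$, and note that $w>4\Lambda^2$. By (F2), the event that $e$ starts in $[-m,-m+1)$ does not depend on $\Theta_e$. Integrating over $\Theta_e$ first therefore amounts to integrating $Y$ against $\nu'-\nu$. The result is at most $q$ times the oscillation of $Y$ in $\Theta_e$. By Lemma~\ref{sandwich}, this oscillation is at most $Y_m^+-Y_m^-$, whatever the actual value of $\Theta_e$.

By (F1), the interval $[-m,-m+1)$ thus contributes at most $qS\,\EE[Y_m^+-Y_m^-]$ to \eqref{russo}. It contains no starts if $m\geq t+1$. For each $u>0$, the sum of $4/m$ over the integers $m\in[2u,4u]$ is at most $8$. Lemma~\ref{window} and \eqref{Gamma} now bound the total early contribution by
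\[2e^2qS\Lambda\left(8\Gamma+4\Lambda^2e^{-w/(4\Lambda^2)}\right)\leq qS\Lambda\,(120\,\Gamma+60\gamma)\leq\frac\epsilon4\Gamma+\gamma,\]
where we used $\Lambda\leq2B$ and $q\leq\epsilon/(960SB)$.

\emph{Recent activities.} At most $n_0=S(w+d+1)$ activities start in $[-w,d]$. Let $\Xi$ be the sum of $h_s(\Theta_e)$ over them, so that they contribute $\EE[Y\Xi]$. By (F2), $\Xi$ is a sum of martingale differences. It has mean zero given the arrivals, the marks, and the variables of the early activities, and $\EE\Xi^2\leq n_0\chi_s^2$.

If $Y$ is an indicator, the Cauchy-Schwarz inequality gives $\EE[Y\Xi]\leq\sqrt{n_0\Phi}\,\chi_s$. If $Y=N(0)-1$, then $Y$ is a function of the conditioning variables minus the number of departures in $[-w,0]$. That number is at most $n_0$ by (F1), so $\EE[Y\Xi]\leq n_0^{3/2}\chi_s$.

\emph{Integration.} Put $\lambda_s=\lambda(x)(1+\epsilon)^{-s}\in[1/(2B),1]$ and $\Psi(s)=\Phi(s,\lambda_s)$. Since $\log(1+\epsilon)\geq\epsilon/2$, the preceding bounds give
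\begin{align}\label{ode}
\Psi'(s)=\partial_s\Phi-\Gamma\log(1+\epsilon)\leq\EE[Y\Xi]+\gamma-\frac\epsilon4\Gamma.
\end{align}
In the indicator case, $J(s)=\Psi(s)+\gamma(1-s)$ is positive on $(0,1)$ and satisfies $J'\leq\sqrt{n_0J}\,\chi_s$. By \eqref{chi},
\[\sqrt{\Psi(1)}\leq\sqrt{\Psi(0)+\gamma}+\sqrt{2n_0\Delta}.\]
In the case $Y=N(0)-1$, Lemma~\ref{order} gives $D(u)=1$ for $u<1$, so $\Gamma\geq\lambda_s\geq1/(2B)$. By \eqref{chi} and \eqref{ode},
\[\Psi(1)\leq\Psi(0)+3n_0^{3/2}\sqrt\Delta+\gamma-\frac{\epsilon}{8B}.\]

Finally, let $t\to\infty$. The packets preceding the $j$-th are the $j-1$ youngest points of a Poisson process of ages. By Lemma~\ref{order} and monotone convergence, truncating this process by age or by number gives the same limit. So $\Psi(0)$ increases to $V_{b,d}(x,P)$ or $M(x,P)$, and $\Psi(1)$ increases to the same quantity for the laws $Q$ and the arrival rate $\lambda(x)/(1+\epsilon)$. Multiplying all times by $1+\epsilon$ turns a run of $x'$ into a run of $x$ with this lower rate, observed at time $(1+\epsilon)d\geq d$. The backlog does not increase after time $0$. Hence $V_{b,d}(x',Q)$ and $M(x',Q)$ are at most the respective limits of $\Psi(1)$, which proves \eqref{poisV} and \eqref{poisM}.

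\end{document}
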